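# A short convergence proof for hybrid methods with an equilibrium problem, variational inequalities and a nonexpansive semigroup

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorems of Katchang and Kumam for a hybrid method and a shrinking projection method. The hypotheses are theirs: a bounded closed convex set in a Hilbert space, a monotone equilibrium problem, inverse-strongly monotone mappings, a nonexpansive semigroup, a common solution, and their control conditions. We pass to the limit in the parameters of the algorithm, keeping the semigroup time positive, and then intersect a decreasing sequence of fixed point sets. No asymptotic estimates for the intermediate iterates and no small-time estimates for the semigroup are needed.

**Key Words and Phrases:** Hybrid method, shrinking projection method, nonexpansive semigroup, generalized equilibrium problem, variational inequality.

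**2020 Mathematics Subject Classification:** 47H09, 47H20, 47J25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, bounded, closed and convex. Given $F:C\times C\to\mathbb R$ and $G:C\to H$, the *generalized equilibrium problem* [18] has the solution set

$$GEP(F,G)=\{x\in C: F(x,y)+\langle Gx,y-x\rangle\ge0\ \text{ for all } y\in C\}.$$

For $F=0$ this is the solution set $VI(C,G)$ of a *variational inequality*. The mapping $G$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Gx-Gy,x-y\rangle\ge\alpha\|Gx-Gy\|^2$ on $C\times C$.

A mapping is *nonexpansive* if it is $1$-Lipschitz. A *nonexpansive semigroup* consists of nonexpansive mappings $S(t):C\to C$, $t\ge0$, such that $S(0)=I$, $S(s+t)=S(s)S(t)$, and every orbit $t\mapsto S(t)x$ is continuous. We write $\operatorname{Fix}T$ for the fixed point set of $T$.

The hybrid method goes back to Haugazeau [8] and was developed by Bauschke and Combettes [3] and by Nakajo and Takahashi [11]. Its shrinking variant is due to Takahashi, Takeuchi and Kubota [19].

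In 2008, Saejung [14] treated both methods for the step $y_n=\alpha_nx_n+(1-\alpha_n)S(t_n)x_n$, assuming

$$\liminf_n t_n=0,\qquad \limsup_n t_n>0,\qquad \lim_n(t_{n+1}-t_n)=0. \tag{1.1}$$

His argument follows Suzuki [15, 16]. One selects a subsequence along which both $t_n$ and $\|x_n-S(t_n)x_n\|/t_n$ tend to zero, and reaches a fixed time $t$ by telescoping over $\lfloor t/t_n\rfloor$ steps. Chancelier [6] considered multi-level iterations in the framework of [3], referring to Saejung for this part of the argument.

In 2012, Katchang and Kumam [9] added a generalized equilibrium problem and two variational inequalities. After showing that $x_n-y_n\to0$, they derive eight further limit relations, [9, (3.10)–(3.17)]. They then examine a weak cluster point by three different methods: Opial's condition, a convexity argument, and maximal monotone operators. Their semigroup step also needs an additional argument, such as Saejung's; see Remark 3.3.

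In this paper we prove their Theorems 3.1 and 3.5 without any of those eight relations. We write $y_n=W_{\theta_n}x_n$, where $W_\theta$ is nonexpansive and depends continuously on the vector $\theta$ of parameters. Let $d=\lim\|x_n-x_0\|$. Along a subsequence on which $\theta_n\to\theta$ and $t_n\to s>0$, we obtain a fixed point of $W_\theta$ within distance $d$ of $x_0$. This point solves the equilibrium problem and both variational inequalities, and it is fixed by the single mapping $S(s)$. We do not try to prove that the rest of the semigroup fixes it. Instead we note that, for $s=2^{-j}$, the sets of all such points decrease, so they have a common element. That element is the strong limit. This observation replaces the quotient estimate and the telescoping.

The individual tools are known. Step 1 below is the usual argument for fixed points of compositions [2, 5], and Step 2 is the standard geometry of the hybrid method [3, 11]. Step 3 uses the demiclosedness computation [13] and Suzuki's observation on the cluster points of $\{t_n\}$ [16]; for limits of subsequences of mappings, compare [1]. That a point fixed at positive times tending to zero is fixed by the whole semigroup is contained in [17, Proposition 1]. Our contribution is their combination through the nested sets.

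## 2. Preliminaries

The metric projection onto a nonempty closed convex set $D\subset H$ is characterized by

$$u=P_Dx\iff u\in D\ \text{ and }\ \langle u-x,y-u\rangle\ge0\ \text{ for all } y\in D. \tag{2.1}$$

We use two more textbook facts about Hilbert spaces. Bounded closed convex sets are weakly compact and weakly sequentially compact. The fixed point set of a nonexpansive self-mapping of $C$ is closed and convex.

The bifunction $F$ is subject to the following conditions, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

In this section $F$ satisfies (A1)–(A4), $G$ is $\alpha$-inverse-strongly monotone, and $0<\rho<2\alpha$.

The first lemma says that the implicit step of the algorithm can be carried out. It is due to Blum and Oettli [4] and is quoted without proof in [9]. For completeness we include a classical argument in the manner of Minty [10]. It uses von Neumann's minimax theorem [12]: for a real matrix $M$,

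$$\min_\eta\max_\xi\xi^{\mathsf T}M\eta=\max_\xi\min_\eta\xi^{\mathsf T}M\eta,$$

where $\xi$ and $\eta$ range over probability vectors.

**Lemma 2.1.** *For every $x\in C$ there is $u\in C$ such that*

$$F(u,y)+\langle Gx,y-u\rangle+\frac1\rho\langle y-u,u-x\rangle\ge0\quad\text{for all } y\in C. \tag{2.2}$$

*Proof.* The left side of (2.2), denoted by $f(u,y)$, again satisfies (A1)–(A4). Hence the sets $D_y=\{u\in C:f(y,u)\le0\}$ are weakly compact. Given $y_1,\dots,y_m\in C$, the matrix $M=(f(y_i,y_j))$ satisfies $\xi^{\mathsf T}M\xi\le0$ for all probability vectors $\xi$, by (A2). The minimax theorem gives a probability vector $\eta$ with $M\eta\le0$, and then $\sum_j\eta_jy_j\in\bigcap_iD_{y_i}$ by (A4). By compactness, some $u$ lies in every $D_y$.

For $y\in C$, $0<t<1$ and $y_t=ty+(1-t)u$, we have

$$0=f(y_t,y_t)\le tf(y_t,y)+(1-t)f(y_t,u)\le tf(y_t,y).$$

Dividing by $t$ and using (A3) gives $f(u,y)\ge0$. □

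The next properties are also of a familiar kind (compare [7, 18]). We derive them all from one inequality.

**Lemma 2.2.** *The solution $u=J_\rho x$ of (2.2) is unique, and:*

1. *$\rho\mapsto J_\rho x$ is continuous for each $x\in C$;*
2. *$\operatorname{Fix}J_\rho=GEP(F,G)$;*
3. *$J_\rho$ is nonexpansive, and $\|J_\rho x-q\|<\|x-q\|$ whenever $J_\rho q=q$ and $J_\rho x\ne x$.*

*Proof.* Let $u$ and $u'$ solve (2.2) for the data $(x,\rho)$ and $(x',\rho')$. Test each inequality at the other solution and add. By (A2),

$$\Big\langle\frac{x-u}{\rho}-\frac{x'-u'}{\rho'},\,u-u'\Big\rangle\ge\langle Gx-Gx',u-u'\rangle. \tag{2.3}$$

For $x'=x$ this reads $\|u-u'\|^2\le(\rho'/\rho-1)\langle x-u,u-u'\rangle$. Thus $\|u-u'\|\le|\rho'/\rho-1|\,\|x-u\|$, which gives uniqueness and (1). Setting $u=x$ in (2.2) gives (2).

For $\rho'=\rho$, put $g=Gx-Gx'$ and $h=(x-x')-(u-u')$. Then (2.3) yields

$$\langle h,u-u'\rangle\ge\rho\langle g,x-x'-h\rangle\ge\rho\big(\alpha\|g\|^2-\|g\|\|h\|\big)\ge-\frac{\rho}{4\alpha}\|h\|^2.$$

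Consequently,

$$\|x-x'\|^2=\|u-u'+h\|^2\ge\|u-u'\|^2+\Big(1-\frac\rho{2\alpha}\Big)\|h\|^2.$$

This proves (3), because $h=x-u$ when $x'=u'=q$. □

**Remark 2.3.** If $F=0$, then $J_\rho=P_C(I-\rho G)$ by (2.1). Lemma 2.2 therefore covers the variational inequality steps too.

## 3. Main results

### 3.1. The hybrid method

Since $G$ is defined only on $C$, we start the recursion from $x_1=P_Cx_0$, as the proof in [9] does. If $x_0\in C$, then $x_1=x_0$, so a shift of the index covers the recursion started at $n=0$.

**Theorem 3.1** ([9, Theorem 3.1]). *Let $C$ be a nonempty bounded closed convex subset of $H$, let $\{S(t):t\ge0\}$ be a nonexpansive semigroup on $C$, and let $F$ satisfy (A1)–(A4). Let $G,A,B:C\to H$ be inverse-strongly monotone with constants $\alpha,\beta,\lambda$, respectively, and assume that*

$$\Omega:=\Big(\bigcap_{t\ge0}\operatorname{Fix}S(t)\Big)\cap VI(C,A)\cap VI(C,B)\cap GEP(F,G)\neq\emptyset.$$

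*Let $\{t_n\}\subset[0,\infty)$ satisfy (1.1), and let*

$$0\le\alpha_n\le a<1,\quad r_n\in[r,r']\subset(0,2\alpha),\quad \lambda_n\in[l,l']\subset(0,2\lambda),\quad \beta_n\in[b,b']\subset(0,2\beta).$$

*Given $x_0\in H$, put $x_1=P_Cx_0$. For $n\ge1$, define $u_n\in C$ and the remaining terms by*

$$\begin{cases}
F(u_n,y)+\langle Gx_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\
v_n=P_C(u_n-\lambda_nBu_n),\\
z_n=P_C(v_n-\beta_nAv_n),\\
y_n=\alpha_nu_n+(1-\alpha_n)S(t_n)z_n,
\end{cases} \tag{3.1}$$

$$\begin{cases}
C_n=\{p\in C:\|y_n-p\|\le\|x_n-p\|\},\\
Q_n=\{p\in C:\langle x_n-p,x_0-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{cases} \tag{3.2}$$

*Then $\{x_n\}$ is well defined and $\|x_n-P_\Omega x_0\|\to0$.*

*Proof.* **Step 1. One family of mappings.** For

$$\theta=(\mu,\rho,\sigma,\tau,s)\in\Theta:=[0,a]\times[r,r']\times[l,l']\times[b,b']\times[0,\infty),$$

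define $W_\theta:C\to C$ by

$$W_\theta x=\mu u+(1-\mu)S(s)z,\quad\text{where}\quad u=J_\rho x,\quad v=P_C(u-\sigma Bu),\quad z=P_C(v-\tau Av).$$

Then $y_n=W_{\theta_n}x_n$ with $\theta_n=(\alpha_n,r_n,\lambda_n,\beta_n,t_n)$. By Lemma 2.2 and the definition of a semigroup, each of the four constituent mappings is nonexpansive in its argument and continuous in its parameter, hence jointly continuous. So $W_\theta$ is nonexpansive and $\theta\mapsto W_\theta x$ is continuous. We claim that

$$\operatorname{Fix}W_\theta=\Omega_s:=\operatorname{Fix}S(s)\cap VI(C,A)\cap VI(C,B)\cap GEP(F,G). \tag{3.3}$$

The inclusion $\supset$ follows from Lemma 2.2(2). Conversely, let $W_\theta x=x$ and choose $q\in\Omega$. Then

$$\|z-q\|\le\|v-q\|\le\|u-q\|\le\|x-q\|\le\mu\|u-q\|+(1-\mu)\|z-q\|.$$

Since $\mu<1$, the four distances are equal. Lemma 2.2(3) gives $x=u=v=z$, and $W_\theta x=x$ reduces to $S(s)x=x$. This proves (3.3). In particular, each $\Omega_s$ is closed and convex, and so is $\Omega=\bigcap_s\Omega_s$.

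**Step 2. The projections.** We have $\Omega\subset C=Q_1$. Suppose that $x_n$ is defined and $\Omega\subset Q_n$. Since $W_{\theta_n}$ is nonexpansive and fixes each point of $\Omega$, the closed convex set $C_n\cap Q_n$ contains $\Omega$. Thus $x_{n+1}$ is defined, and $\Omega\subset Q_{n+1}$ by (2.1). Hence, for all $n\ge1$,

$$\Omega\cup\{x_{n+1}\}\subset Q_n,\qquad \|y_n-x_{n+1}\|\le\|x_n-x_{n+1}\|. \tag{3.4}$$

Put $d_n=\|x_n-x_0\|$. Expanding the square, the definition of $Q_n$ becomes

$$\|p-x_n\|^2\le\|p-x_0\|^2-d_n^2\qquad(p\in Q_n). \tag{3.5}$$

Taking $p=x_{n+1}$ and $p\in\Omega$ shows that $\{d_n\}$ is nondecreasing, with a limit $d\le\operatorname{dist}(x_0,\Omega)$. Moreover,

$$\|x_n-y_n\|^2\le4\|x_{n+1}-x_n\|^2\le4(d_{n+1}^2-d_n^2)\to0.$$

**Step 3. One fixed time.** Let $0<s<\limsup_n t_n$. We show that

$$K_s:=\{w\in\Omega_s:\|w-x_0\|\le d\}\ne\emptyset.$$

The sequence $\{t_n\}$ lies infinitely often on each side of $s$, so $t_n\le s<t_{n+1}$ for infinitely many $n$. Along these indices $t_n\to s$, because $t_{n+1}-t_n\to0$. Choose among them a subsequence with $\theta_{n_k}\to\theta\in\Theta$ and $x_{n_k}\rightharpoonup w\in C$. The last coordinate of $\theta$ is $s$, and $\|w-x_0\|\le d$.

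Put $w'=W_\theta w$. By Steps 1 and 2,

$$\|x_{n_k}-w'\|\le\|x_{n_k}-y_{n_k}\|+\|x_{n_k}-w\|+\|W_{\theta_{n_k}}w-w'\|=\|x_{n_k}-w\|+o(1).$$

Since $\{x_{n_k}\}$ is bounded and converges weakly to $w$, it follows that

$$\|w-w'\|^2=\lim_k\big(\|x_{n_k}-w'\|^2-\|x_{n_k}-w\|^2\big)\le0.$$

Thus $W_\theta w=w$, and $w\in K_s$ by (3.3).

**Step 4. Halving the time.** Since $S(s)=S(s/2)^2$, we have $K_{s/2}\subset K_s$. The sets $K_{2^{-j}}$, for large $j$, therefore form a decreasing sequence of nonempty bounded closed convex sets. By weak compactness they have a common point $p$.

This point is fixed by $S(t)$ for every dyadic rational $t\ge0$, hence for every $t\ge0$ by continuity. So $p\in\Omega$ and $\|p-x_0\|\le d\le\operatorname{dist}(x_0,\Omega)$, which means that $p=P_\Omega x_0$. Finally, (3.5) gives

$$\|p-x_n\|^2\le d^2-d_n^2\to0. \qquad\square$$

**Remark 3.2.** The condition $\{\alpha_n\}\subset[0,a)\subset[0,1)$ in [9] must be read with $a<1$, as we have done. To see this, take $C=[0,1]\subset\mathbb R$, $S(t)x=e^{-t}x$ and $x_0=1$, and let $F,G,A,B$ vanish. Then $\Omega=\{0\}$ and

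$$x_{n+1}=\big(1-\tfrac12(1-\alpha_n)(1-e^{-t_n})\big)x_n.$$

For $\alpha_n=1-2^{-n}$ this gives $x_n\ge1/2$ for all $n$.

**Remark 3.3.** The argument following (3.17) in [9] uses $x_{n_i}-S(t)x_{n_i}\to0$ for a fixed $t$, on the strength of $x_n-S(t_n)x_n\to0$. This inference fails for general bounded sequences. With the semigroup of Remark 3.2, take $t_n=|\sin(\pi\sqrt n)|$, and let $w_n=1$ if $n$ is a square and $w_n=0$ otherwise. Then (1.1) holds and $S(t_n)w_n=w_n$ for all $n$, but the cluster point $1$ is not fixed by $S(1)$. Steps 3 and 4 make no such inference.

### 3.2. The shrinking projection method

**Theorem 3.4** ([9, Theorem 3.5]). *Keep the hypotheses of Theorem 3.1 and the steps (3.1), but replace (3.2) by*

$$C_1=C,\qquad C_{n+1}=\{p\in C_n:\|y_n-p\|\le\|x_n-p\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0.$$

*Then $\{x_n\}$ is well defined and $\|x_n-P_\Omega x_0\|\to0$.*

*Proof.* By Step 1 and induction, each $C_n$ is closed, convex and contains $\Omega$. Define $Q_n$ as in (3.2). Since $x_n=P_{C_n}x_0$, (2.1) gives $C_{n+1}\subset C_n\subset Q_n$, so (3.4) holds. The rest of the proof of Theorem 3.1 uses the rule for $x_{n+1}$ only through (3.4), and applies unchanged. □

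**Corollary 3.5** (Saejung [14]). *Let $\{S(t):t\ge0\}$ be a nonexpansive semigroup on $C$ with a nonempty set $\Omega$ of common fixed points. Assume (1.1) and $0\le\alpha_n\le a<1$. With $y_n=\alpha_nx_n+(1-\alpha_n)S(t_n)x_n$, both projection methods converge strongly to $P_\Omega x_0$.*

*Proof.* Let $F,G,A,B$ vanish in Theorems 3.1 and 3.4. □
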